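# Thinning Combinatorial Action Spaces for Optimal and Oracle-Efficient Slate Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual slate bandit, a learner repeatedly shows $m$ out of $K$ items, observes a reward for each, and competes with the best of $N$ policies. The best known regret bounds over $T$ rounds are $O(\sqrt{mKT\ln N})$ for unordered slates and $O(m\sqrt{KT\ln N})$ for ordered slates. They date from 2010, and it has remained open whether their dependence on $m$ is optimal. We show that it is not. For $N\ge K^2$ and large enough $T$, the minimax rates are $\Theta(\sqrt{(K+m^2)T\ln N})$ for unordered slates with $m\le K/2$, and $\Theta(\sqrt{mKT\ln N})$ for ordered slates. On i.i.d. data, we attain both rates with polynomially many calls to a supervised learning oracle, with no realisability assumption and no extra logarithmic factors. The method rests on importance weights, one per sub-action, whose sums have light upper tails even when the constraints force sub-actions to be chosen together.

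## 1. Introduction

Search, advertising and recommendation systems make decisions with several parts. They show a slate of items and record the response to each. The contextual semi-bandit problem models this interaction (Kale et al., 2010; Krishnamurthy et al., 2016). An action consists of $m$ out of $d$ sub-actions, its reward is the sum of their rewards, and the learner competes with a class of $N$ policies. The class is usually too large to enumerate, so it is accessed through an optimisation oracle.

The standard approach estimates the reward of a policy by a sum of $m$ importance-weighted terms. Existing analyses allow these terms to be perfectly correlated, which gives regret $O(\sqrt{mdT\ln N})$. Krishnamurthy et al. (2016) suggested that this rate may be optimal for slates, since the non-contextual rate is $\Theta(\sqrt{mdT})$. Improving it raises two difficulties. For ordered slates, strong correlations can be unavoidable. Moreover, the oracle only optimises objectives that are additive over sub-actions, and neither the variance of a sum nor its truncation is additive.

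In this paper, we overcome both difficulties by *thinning* the action space. Before choosing an action, we run a random walk that discards sub-actions while preserving, in expectation, the probability of playing each one. The walk rarely concentrates on any particular slate, and we pay for correlation only on the sub-actions that survive. We make three contributions:

- We construct decomposed importance weights that satisfy an exponential moment bound for every action and have small bias.
- We give an oracle-efficient algorithm for i.i.d. data with regret $O(\sqrt{(d+m^2)T\ln N})$ on ordered and unordered slates. Exponential weighting attains the same rate against adaptive adversaries. Both results extend to general action sets.
- We prove a matching lower bound on i.i.d. data. This determines the minimax regret of both slate problems up to universal constants.

## 2. Related Work

**Slate Bandits and Contextual Semi-Bandits.** Kale et al. (2010) introduced the two slate problems with policies and proved the $O(\sqrt{mdT\ln N})$ bound by enumerating the class. Krishnamurthy et al. (2016) matched the unordered bound, up to logarithms, with an oracle on i.i.d. data. Recent improvements assume sparse rewards (Erez & Koren, 2025; Erez et al., 2026). Qin & Zhang (2026) obtain $\tilde O(\sqrt{mdT\ln|\mathcal F|})$ for a realisable reward class $\mathcal F$. Non-contextual lower bounds (Audibert et al., 2014; Lattimore et al., 2018) do not contradict our results, since there $\ln N$ is itself at least of order $m$.

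**Importance Weights and Dependent Rounding.** Using one weight per sub-action is standard in semi-bandits (György et al., 2007). Rebello et al. (2023) use this decomposition for off-policy evaluation and bound its variance when the weights are uncorrelated. Wen (2025) exploits negatively correlated rounding (Chekuri et al., 2010) for unordered slates with graph feedback. That idea would also suffice for our adversarial bound on unordered slates.

Such a rounding does not exist for ordered slates. If the target marginals average two permutations whose union is a single cycle, one of those two permutations must be played. Our walk instead adapts those of Lovett & Meka (2015) and Bansal (2019), with the square-root scaling of the Wright–Fisher diffusion. We also use implicit exploration (Neu, 2015), and the observation of Gabbianelli et al. (2024) that it requires coverage of only the comparator policy.

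**Oracle-Based Exploration and Lower Bounds.** Our learner trades coverage against estimated reward, as in Agarwal et al. (2014). It finds an exploration distribution by online learning, as in Erez et al. (2026). We control coverage by exchangeability, in the manner of Haussler et al. (1994). Our lower bound extends the grouped-experts construction of Chen et al. (2024) and Ito (2024), which Chase et al. (2025) used to settle the case $m=1$.

## 3. Preliminaries

**Contextual Semi-Bandits.** The action set is $\mathcal A\subseteq\{0,1\}^d$, and every action has exactly $m\ge1$ ones. We identify an action with its support. A class $\Pi$ of $N\ge2$ policies maps contexts to $\mathcal A$. In round $t$, the environment chooses a context $x_t$ and rewards $r_t\in[0,1]^d$, possibly depending on the past. The learner sees $x_t$, plays $a_t\in\mathcal A$, and observes $r_{t,i}$ for $i\in a_t$. Its regret is

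$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\sum_{t=1}^T\langle\pi(x_t)-a_t,r_t\rangle .$$

For a distribution $q$ over $\Pi$, write $q(x)=\sum_\pi q(\pi)\pi(x)$. Other functions of policies are extended linearly in the same way. The coordinatewise product is denoted by $\circ$.

**Structure of the Action Space.** For $y\in\operatorname{conv}\mathcal A$, let $F(y)$ be the smallest face of $\operatorname{conv}\mathcal A$ containing $y$. Define

$$\kappa=\max_{y\in\operatorname{conv}\mathcal A}\big(|\operatorname{supp}y|-\dim F(y)\big),\qquad V=5400\,(d+m\kappa).$$

We always have $m\le\kappa\le d$. In any linear description of $\operatorname{conv}\mathcal A$, the quantity $|\operatorname{supp}y|-\dim F(y)$ is at most the number of constraints tight at $y$, not counting those of the form $y_i\ge0$.

- *Unordered slates* are the $m$-subsets of $K$ items, so $d=K$. The constraints are $\sum_iy_i=m$ and $y_i\le1$. At most $m+1$ of them are tight.
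- *Ordered slates* assign distinct items to $m$ positions. Each position–item pair has its own reward, so $d=mK$. Each position has total mass one and each item has total mass at most one. At most $2m$ of these constraints are tight.

Thus $\kappa\le2m$ in both cases.

We use the following guarantee for the online Frank–Wolfe algorithm.

**Theorem 1** (adapted from Hazan & Kale, 2012; see Hazan, 2022, Chapter 7). *Let $\mathcal K$ be a compact convex set. There is a deterministic algorithm that, in each of $J$ iterations, plays $q_j\in\mathcal K$ and then receives a linear payoff $U_j$ with gradient norm at most $G$. It makes one linear optimisation over $\mathcal K$ per iteration. Its iterates are convex combinations of the starting point and the optimisers returned. For every payoff sequence,*

$$\max_{q\in\mathcal K}\frac1J\sum_{j=1}^J\big(U_j(q)-U_j(q_j)\big)=O\big(G\operatorname{diam}(\mathcal K)\,J^{-1/4}\big).$$

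The oracle-based learner needs two assumptions, both as in Krishnamurthy et al. (2016).

**Assumption 1** (I.I.D. Data). The pairs $(x_t,r_t)$ are i.i.d. from an unknown distribution. The coordinates of $r_t$ may be arbitrarily dependent.

**Assumption 2** (Optimisation Oracle). Given contexts $z_l$ and vectors $v_l\in\mathbb R^d$, an oracle returns a policy in $\Pi$ maximising $\sum_l\langle\pi(z_l),v_l\rangle$.

## 4. Method

We first describe how to play an action with prescribed marginals $p\in\operatorname{conv}\mathcal A$, and how to weight the rewards it reveals.

**Definition 1** (Thinning Walk). Let $n=|\operatorname{supp}p|$ and

$$P=\Big\{w\in\mathbb R^{\operatorname{supp}p}:\ p\circ w\in\operatorname{conv}\mathcal A,\ \ \sum_iw_i=n\Big\},$$

where vectors are extended by zero. Start at $w=\mathbf 1$ and put $\gamma^2=1/(2d^2)$. Each step takes time $\gamma^2$ and proceeds as follows.

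1. Consider the vectors $h\in\mathbb R^{\operatorname{supp}w}$ for which $\sqrt w\circ h$ is parallel to the smallest face of $P$ containing $w$. Choose an orthonormal basis $h_1,\dots,h_\rho$ of this space by a fixed rule.
2. Draw independent uniform signs $\sigma_l$ and set $\xi=\sqrt w\circ\sum_l\sigma_lh_l$.
3. Take the largest $s\in[0,\gamma]$ with both $w+s\xi\in P$ and $w-s\xi\in P$. Move to $w+s\xi$.

Write $w(u)$ for the state at time $u$. The walk stops at time $\tau$, the largest power of two not exceeding $m$. For $j\ge0$, let $u_j=\tau2^{-j}$ if this is at least one, and $u_j=0$ otherwise. Put $S_j=\operatorname{supp}w(u_j)$. The *survival score* of $i\in\operatorname{supp}p$ is

$$c_i=2\sum_{j\ge1}3^{-j}\,\mathbb 1\{i\in S_j\}\in(0,1].$$

**Definition 2** (Decomposed Weights). Given $p$ and $\eta>0$, set $\zeta=14m\eta$. Run $m$ independent pilot walks, with scores $c^{(1)},\dots,c^{(m)}$, and let

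$$\hat c_i=\frac{1+\sum_{l=1}^mc_i^{(l)}}{m+1}.$$

Run one more independent walk, with endpoint $w$. Draw $a\in\mathcal A$ from a distribution with mean $p\circ w$, and set

$$g_i=\frac{p_i}{p_i+\zeta\hat c_i}\cdot\frac{w_i\,a_i}{p_iw_i+\zeta}\quad(i\in\operatorname{supp}p),\qquad g_i=0\quad\text{otherwise}.$$

We write $(a,g)\sim\mathrm{Thin}(p,\eta)$, and call $\beta(p)=\mathbf 1-\mathbb E g$ the *bias vector*.

The weights vanish outside $a$. Hence the estimate $\langle b,r\circ g\rangle$ of the reward of any action $b$ can be computed from the feedback. It is also linear in $b$, as the oracle requires.

**Theorem 2.** *Let $(a,g)\sim\mathrm{Thin}(p,\eta)$. Then $\mathbb Ea=p$ and $0\le g_i\le d/\zeta$. Moreover,*

$$\mathbb E\exp\big(\eta\langle v,g\rangle\big)\le1+\eta\|v\|_1\quad\text{for all }v\in[0,1]^d\text{ with }\|v\|_1\le m, \tag{1}$$

$$\beta(p)\ge0,\qquad\langle p,\beta(p)\rangle\le\eta V. \tag{2}$$

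*Proof Sketch.* An entropy argument shows that $O(\kappa+d/m)$ sub-actions survive on average. Meanwhile, $\langle v,w\rangle$ has exponential tails at scale $m$. Correlation among the survivors therefore costs $O(m)$ each, and the first factor of $g_i$ offsets this cost. The full proof is in Appendices A and B.

To learn with these weights, we must keep the bias small along the unknown best policy. Equation (2) controls it only along our own marginals. We bridge this gap by letting an online learner maximise the bias in a simulation.

**Definition 3** (Oracle-Based Learner). Epoch $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$. Put

$$\varepsilon_k=\sqrt{V\,2^{-k}\ln N},\qquad\eta_k=\varepsilon_k/V .$$

Let $\hat R_0=0$ and

$$\hat R_{k+1}(\pi)=2^{-k}\sum_{t\in\text{epoch }k}\langle\pi(x_t),r_t\circ g_t\rangle .$$

If round $t$ is the $s$-th round of epoch $k$, proceed as follows.

1. List the contexts of this epoch so far, including $x_t$, in a fresh uniformly random order $z_1,\dots,z_s$.
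2. Run the algorithm of Theorem 1 over distributions on $\Pi$, with $J$ large enough that its average regret is at most $\varepsilon_k$. In iteration $j$, simulate $\mathrm{Thin}(q_j(z_l),\eta_k)$ for each $l$ to obtain weights $g^{j,l}$, and use the payoff
$$U_j(q)=\frac1s\sum_{l=1}^s\langle q(z_l),\mathbf 1-g^{j,l}\rangle+\frac12\hat R_k(q).$$
3. Let $Q_t$ be a uniformly random one of $q_1,\dots,q_J$. Draw $(a_t,g_t)\sim\mathrm{Thin}(Q_t(x_t),\eta_k)$ and play $a_t$.

**Theorem 3.** *Under Assumptions 1 and 2, this learner makes $\mathrm{poly}(T,d)$ oracle calls and satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le60\sqrt{VT\ln N}\quad\text{for every }T.$$

*If $\operatorname{conv}\mathcal A$ is given by $\mathrm{poly}(d)$ linear constraints, as it is for slates, the remaining work is $\mathrm{poly}(T,d)$ policy evaluations, random draws and real arithmetic operations, including square roots.*

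*Proof Sketch.* By (2), the online learner collects little bias. Since it has low regret, the best policy also has little bias on the listed contexts. Exchangeability transfers this to the current context, while (1) prevents any policy from being substantially overestimated. The full proof is in Appendix C.

The same weights handle adversarial data if the policies can be enumerated.

**Theorem 4.** *Exponential weighting over $\Pi$ with the weights of Definition 2 satisfies $\mathbb E\,\mathrm{Reg}_T\le4\sqrt{VT\ln N}$ against every adaptive adversary.*

*Proof Sketch.* In the analysis of Auer et al. (2002), (1) controls the comparator, and (1) and (2) together replace the variance bound. The full proof is in Appendix D.

## 5. Results

The next theorem shows that these guarantees cannot be improved for slates.

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Suppose that $\mathcal A$ contains $D\ge2$ pairwise disjoint actions, that $N\ge D^2$, and that $T\ge mD\ln N$. Then there is a class of at most $N$ policies such that every learner, on some i.i.d. distribution, has*

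$$\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{(mD+m^2)\,T\ln N}.$$

*Proof Sketch.* The $m^2$ term holds even with full feedback. For the $mD$ term, we hide a good policy in one of about $D/2$ groups. The learner's $mT$ observations do not suffice to test all the groups. The full proof is in Appendix E.

**Corollary 1.** *Let $K\ge2$, $N\ge K^2$ and $T\ge d\ln N$. In the worst case over classes of $N$ policies, the minimax expected regret is as follows, for both i.i.d. and adversarial data. On i.i.d. data it is attained oracle-efficiently.*

| Action set | Previous upper bound | Minimax regret |
|---|---|---|
| Unordered slates, $m\le K/2$ | $O(\sqrt{mKT\ln N})$ | $\Theta(\sqrt{(K+m^2)T\ln N})$ |
| Ordered slates, $m\le K$ | $O(m\sqrt{KT\ln N})$ | $\Theta(\sqrt{mKT\ln N})$ |

*Proof.* The upper bounds follow from Theorems 3 and 4, since $\kappa\le2m$. There are $D=\lfloor K/m\rfloor\ge K/(2m)$ disjoint unordered slates. The $D=K$ cyclic shifts of the items give ordered slates with no position–item pair in common. Apply Theorem 5 in each case. ∎

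The improvement is a factor of order $\sqrt m$ for ordered slates and $\sqrt{\min\{m,K/m\}}$ for unordered slates. For permutations ($m=K$), the rate is $m\sqrt{T\ln N}$. Observing only $m$ of the $m^2$ rewards then costs just a constant factor over observing them all.

The gain requires playing slates that no policy recommends. To see this, apply Theorem 5 to $D$ single-item actions, and copy each item's reward across one of $D$ disjoint actions of size $m$. A learner confined to those actions has regret $\Omega(m\sqrt{DT\ln N})$. For slates this is the previous rate. Taking $\mathcal A$ to consist only of those actions also shows that $m\kappa$ cannot be replaced by $m^2$ for general action sets.

## 6. Conclusion

We have determined the minimax regret of ordered and unordered slate bandits with policies, and shown that an optimisation oracle suffices to attain it on i.i.d. data. Our guarantees hold in expectation, and we have not optimised the constants. The number of oracle calls is a much larger polynomial than that of Krishnamurthy et al. (2016). Reducing it, proving a high-probability version of Theorem 3, and finding the exact rates for $N<K^2$ are left for future work.

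## A. Properties of the Thinning Walk

Replacing $\sigma$ by $-\sigma$ negates $\xi$ and leaves $s$ unchanged. Each step is therefore symmetric, and $\mathbb Ew(u)=\mathbf 1$. The walk never leaves its current face. Hence its support only shrinks, and the dimension $\rho(w)$ of that face never increases.

The point $p\circ w$ lies in the relative interior of $F(p\circ w)$, and all points of this face vanish outside $\operatorname{supp}w$. Since $P$ imposes only one further equation,

$$\rho(w)\ge\dim F(p\circ w)-1\ge|\operatorname{supp}w|-\kappa-1. \tag{3}$$

Write $\bar c_i=\mathbb Ec_i$. In Appendices A and B, sums over $i$ range over $\operatorname{supp}p$.

### A.1. Number of Survivors

**Lemma 1.** $\sum_i\bar c_i\le3\kappa+192\,d/m$.

*Proof.* Let $k(u)=\mathbb E|\operatorname{supp}w(u)|$ and $\phi(u)=\mathbb E\sum_iw_i(u)\ln w_i(u)$, with $0\ln0=0$.

The conditional variance of coordinate $i$ in one step is at most $\gamma^2w_i\sum_lh_{l,i}^2\le\gamma^2w_i$. Hence $\mathbb Ew_i(u)^2\le1+u$. Jensen's inequality under the probability density $w_i(u)$ gives $\mathbb E[w_i\ln w_i]\le\ln\mathbb Ew_i^2$. Also, $\sum_iw_i=n$ implies $\sum_iw_i\ln w_i\ge n\ln(n/|\operatorname{supp}w|)$. Applying Jensen's inequality once more,

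$$n\ln\frac n{k(u)}\le\phi(u)\le n\ln(1+u). \tag{4}$$

Call a step *short* if $s<\gamma$. In a short step, at least one of $w\pm s\xi$ lies on the relative boundary of the current face. Given the pair $\{\sigma,-\sigma\}$, the dimension then drops with probability at least $1/2$. So the expected total number of short steps is at most $2d$.

For $|x|\le1$, we have $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$. Apply this with $x=s\xi_i/w_i$ for $i\in\operatorname{supp}w$. Averaged over $\pm\sigma$, a step increases $\sum_iw_i\ln w_i$ by at least

$$\frac{s^2}2\sum_{i\in\operatorname{supp}w}\frac{\xi_i^2}{w_i}=\frac{s^2\rho(w)}2.$$

Let $u\ge1$ be a power of two with $2u\le\tau$. Sum over the $u/\gamma^2$ steps between times $u$ and $2u$, discarding the short ones. Since $\rho\le d$,

$$\phi(2u)-\phi(u)\ge\frac{\gamma^2}2\Big(\frac u{\gamma^2}\,\mathbb E\rho(w(2u))-2d^2\Big)=\frac{u\,\mathbb E\rho(w(2u))-1}2.$$

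Combining this with (3), (4) and $\ln x\le x/24+2.2$ gives

$$u\big(k(2u)-\kappa-1\big)\le1+2n\ln\frac{3u\,k(u)}n\le\frac{u\,k(u)}4+6n.$$

Thus $k(2u)\le2\kappa+k(u)/4+6d/u$. Starting from $k(1)\le d$, induction yields $k(u)\le3\kappa+24d/u$ for every power of two $u\le\tau$.

It follows that $\mathbb E|S_j|\le3\kappa+24d\,2^j/\tau$ for all $j$; when $u_j=0$, this holds because $|S_j|\le d$. Multiply by $2\cdot3^{-j}$, sum over $j\ge1$, and use $\tau>m/2$. ∎

### A.2. Tails on the Event of Survival

**Lemma 2.** *Let $v\in[0,1]^d$ with $\|v\|_1\le m$, and put $Z(u)=\langle v,w(u)\rangle$. For every $i\in\operatorname{supp}p$,*

$$\mathbb E\Big[\mathbb 1\{w_i(\tau)>0\}\exp\Big(\frac{Z(\tau)}{7m}\Big)\Big]\le2e\,\bar c_i .$$

*Proof.* Consider one step from $w$, and let $\mu>0$. By symmetry, $s\le\gamma$ and orthonormality,

$$\mathbb E\,e^{\mu s\langle v,\xi\rangle}\le\mathbb E\cosh\big(\mu\gamma\langle v,\xi\rangle\big)\le\exp\Big(\frac{\mu^2\gamma^2}2\|v\circ\sqrt w\|_2^2\Big)\le\exp\Big(\frac{\mu^2\gamma^2}2\langle v,w\rangle\Big).$$

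We have $\mu+\mu^2\gamma^2/2\le(1/\mu-\gamma^2/2)^{-1}$ whenever the right side is positive. Let $\mathcal F_u$ denote the history of the walk up to time $u$. Iterating backwards from time $u'\ge u$ gives

$$\mathbb E\big[e^{\mu Z(u')}\mid\mathcal F_u\big]\le e^{\mu'Z(u)}\qquad\text{whenever}\qquad\frac1{\mu'}=\frac1\mu-\frac{u'-u}2>0. \tag{5}$$

For $j\ge0$, let $\theta_j=\frac13(\frac23)^j$, so that $\sum_j\theta_j=1$ and $\sum_jj\theta_j=2$. Define

$$\frac1{\lambda_0}=7m,\qquad\frac1{\lambda_{j+1}}=\frac1{\lambda_j}-\frac{u_j-u_{j+1}}{2\theta_j}.$$

The subtracted terms sum to at most $\frac{3\tau}2\sum_j(\frac34)^j\le6m$. Hence $0<\lambda_j\le1/m$ for all $j$.

Put $\Delta_j=\lambda_jZ(u_j)-\lambda_{j+1}Z(u_{j+1})$. Only finitely many of these are nonzero. Applying (5) with $\mu=\lambda_j/\theta_j$ and $\mu'=\lambda_{j+1}/\theta_j$ gives

$$\mathbb E\big[e^{\Delta_j/\theta_j}\mid\mathcal F_{u_{j+1}}\big]\le1. \tag{6}$$

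Since $Z(0)\le m$, telescoping gives $\lambda_0Z(\tau)\le1+\sum_j\Delta_j$. By convexity of the exponential,

$$e^{\lambda_0Z(\tau)}\le4e\,\exp\Big(\sum_j\theta_j\Big(\frac{\Delta_j}{\theta_j}-j\ln2\Big)\Big)\le4e\sum_{j\ge0}3^{-(j+1)}e^{\Delta_j/\theta_j}.$$

Multiply by $\mathbb 1\{w_i(\tau)>0\}$. In the $j$-th term, bound this indicator by $\mathbb 1\{i\in S_{j+1}\}$, which is $\mathcal F_{u_{j+1}}$-measurable. By (6), the expectation is at most

$$4e\sum_{j\ge1}3^{-j}\Pr(i\in S_j)=2e\,\bar c_i.\qquad∎$$

## B. Tails and Bias of the Decomposed Weights

We prove Theorem 2. Write $y=p\circ w$ and $f_i=p_i/(p_i+\zeta\hat c_i)$. The vector $f$ is independent of $(w,a)$. We have $\mathbb Ea=\mathbb Ey=p$ and $g_i\le w_i/\zeta\le d/\zeta$.

### B.1. Exponential Moment

Condition on the pilot walks. Let $v'=v\circ f$, $Z=\langle v',w\rangle$, $M=14m$ and

$$X=\eta\langle v,g\rangle=\eta\sum_i\frac{v_i'w_ia_i}{y_i+\zeta}.$$

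Then $0\le X\le Z/M$ and $\mathbb E[X\mid w]\le\eta Z$. By the Cauchy–Schwarz inequality,

$$\mathbb E[X^2\mid w]\le\eta^2Z\sum_i\frac{v_i'w_iy_i}{(y_i+\zeta)^2}\le\eta^2Z\sum_i\frac{v_i'}{p_i}\mathbb 1\{w_i>0\}.$$

We also have

$$e^X\le1+X+\tfrac12X^2e^{Z/M},\qquad\tfrac12Ze^{Z/M}\le\frac M{2e}\,e^{Z/(7m)},$$

where the second inequality uses $x\le e^{x-1}$. Applying Lemma 2 to $v'$, and recalling that $\zeta=\eta M$, we obtain

$$\mathbb E[e^X\mid\text{pilots}]\le1+\eta\sum_iv_i'\Big(1+\frac{\zeta\bar c_i}{p_i}\Big)=1+\eta\sum_iv_i\,\frac{p_i+\zeta\bar c_i}{p_i+\zeta\hat c_i}. \tag{7}$$

It remains to average over the pilots. Let $c^{(0)}$ be an independent copy of the scores. Since $0<c_i^{(0)}\le1$, symmetry gives

$$\mathbb E\frac{\bar c_i}{\hat c_i}=\mathbb E\frac{(m+1)\,c_i^{(0)}}{1+\sum_{l=1}^mc_i^{(l)}}\le\mathbb E\frac{(m+1)\,c_i^{(0)}}{\sum_{l=0}^mc_i^{(l)}}=1.$$

Put $\alpha=\zeta\bar c_i/(p_i+\zeta\bar c_i)$. By convexity, the last ratio in (7) satisfies

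$$\frac{p_i+\zeta\bar c_i}{p_i+\zeta\hat c_i}=\frac1{1-\alpha+\alpha\hat c_i/\bar c_i}\le1-\alpha+\alpha\frac{\bar c_i}{\hat c_i}.$$

Its expectation is thus at most one, which proves (1).

### B.2. Bias

We have $\mathbb Eg_i=\mathbb E[f_iw_iy_i/(y_i+\zeta)]\le\mathbb Ew_i=1$, so $\beta(p)\ge0$. Moreover,

$$\begin{aligned}
p_i\beta_i(p)&=\mathbb E\Big[y_i-\frac{f_iy_i^2}{y_i+\zeta}\Big]\le\mathbb E[y_i(1-f_i)]+\mathbb E\frac{\zeta y_i}{y_i+\zeta}\\
&\le p_i\,\mathbb E[1-f_i]+\zeta\Pr(w_i>0)\le\zeta\big(\mathbb E\hat c_i+\bar c_i\big).
\end{aligned}$$

The last step uses the fact that $w_i>0$ implies $c_i=1$. Since $\mathbb E\hat c_i\le\bar c_i+1/m$, Lemma 1 gives

$$\langle p,\beta(p)\rangle\le14m\eta\,(6\kappa+385\,d/m)\le\eta V.$$

This proves (2). ∎

## C. Guarantees for the Oracle-Based Learner

We prove Theorem 3. Let $R(\pi)=\mathbb E\langle\pi(x),r\rangle$, and let $\pi^*$ maximise $R$. For a round $t$ in epoch $k$, define

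$$b_t=\mathbb E\big\langle\pi^*(x_t),\beta(Q_t(x_t))\big\rangle\ge0,\qquad\delta_t=R(\pi^*)-\mathbb ER(Q_t)\ge0,$$

where $\beta$ is taken with parameter $\eta_k$. Let $\bar b_k$ be the largest $b_t$ in epoch $k$.

### C.1. Accuracy of the Estimates

Fix $\pi$. Apply (1) with $v=\pi(x_t)\circ r_t$, conditionally on the past, $x_t$, $r_t$ and $Q_t$. Averaging over the last three gives

$$\mathbb E\big[\exp(\eta_k\langle\pi(x_t),r_t\circ g_t\rangle)\mid\text{past}\big]\le1+\eta_kR(\pi)\le e^{\eta_kR(\pi)}.$$

Hence $\mathbb E\exp\big(\eta_k2^k(\hat R_{k+1}(\pi)-R(\pi))\big)\le1$. Summing over policies and using Jensen's inequality,

$$\mathbb E\max_\pi\big(\hat R_{k+1}(\pi)-R(\pi)\big)\le\frac{\ln N}{\eta_k2^k}=\varepsilon_k. \tag{8}$$

Since $\beta\ge0$ and $r_t\le\mathbf 1$, we also have

$$\mathbb E\hat R_{k+1}(\pi^*)\ge R(\pi^*)-\bar b_k. \tag{9}$$

### C.2. Exchangeability

Let $t$ be the $s$-th round of epoch $k$. The contexts of this epoch are i.i.d. and independent of earlier epochs. The random permutation in Step 1 is therefore independent of the pair formed by the list $(z_1,\dots,z_s)$ and the earlier epochs. The distribution $Q_t$ depends only on this pair and on fresh randomness.

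Given the list and $Q_t$, the position of $x_t$ in the list is thus uniform. For every bounded function $\psi$,

$$\mathbb E\,\psi(Q_t,x_t)=\mathbb E\,\frac1s\sum_{l=1}^s\psi(Q_t,z_l). \tag{10}$$

### C.3. Bias of the Best Policy

By Theorem 1, every run of Step 2 satisfies

$$\frac1J\sum_jU_j(\pi^*)\le\frac1J\sum_jU_j(q_j)+\varepsilon_k.$$

Given everything before the simulations of iteration $j$, the vector $\mathbf 1-g^{j,l}$ has mean $\beta(q_j(z_l))$. Take expectations, using (10) on the left and (2) on the right. Since $\eta_kV=\varepsilon_k$,

$$b_t+\tfrac12\mathbb E\hat R_k(\pi^*)\le2\varepsilon_k+\tfrac12\mathbb E\hat R_k(Q_t).$$

For $k=0$, this gives $\bar b_0\le2\varepsilon_0$. For $k\ge1$, equations (8) and (9) give

$$b_t+\tfrac12\delta_t\le2\varepsilon_k+\tfrac12\big(\bar b_{k-1}+\varepsilon_{k-1}\big).$$

We have $\varepsilon_{k-1}=\sqrt2\,\varepsilon_k$ and $2+11/\sqrt2<10$. Induction therefore shows that $\bar b_k\le10\varepsilon_k$ and $\delta_t\le20\varepsilon_k$. The latter bound also holds in epoch zero, where $\delta_1\le m\le\varepsilon_0$.

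### C.4. Regret

Let $\bar r(x)=\mathbb E[r\mid x]$. By (10), the expected reward in round $t$ is

$$\mathbb E\,\frac1s\sum_{l=1}^s\langle Q_t(z_l),\bar r(z_l)\rangle\ge\mathbb ER(Q_t)-m\sqrt{\frac{\ln N}{2s}}.$$

The inequality is Hoeffding's maximal inequality for the $N$ empirical means of $\langle\pi(z),\bar r(z)\rangle\in[0,m]$. The error terms sum to at most $m\sqrt{2^{k+1}\ln N}$ over epoch $k$, and hence to at most $5m\sqrt{T\ln N}$ over all rounds.

The same maximal inequality bounds the expected reward of the best policy in hindsight by $TR(\pi^*)+m\sqrt{T\ln N}$. Finally, $\varepsilon_k\le\sqrt{2V(\ln N)/t}$ for $t$ in epoch $k$. Since $V\ge5400m^2$,

$$\mathbb E\,\mathrm{Reg}_T\le\sum_{t=1}^T20\sqrt{\frac{2V\ln N}t}+6m\sqrt{T\ln N}\le60\sqrt{VT\ln N}.$$

### C.5. Computation

In round $t$, the payoffs depend on $q$ only through its values at the contexts of the current and previous epochs, of which there are at most $t$. We apply Theorem 1 to the convex hull of these tuples of values, starting from any oracle output. A linear optimisation over this set is one oracle call, and its diameter is at most $\sqrt{2mt}$.

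By Theorem 2, the gradient norms are bounded by $\mathrm{poly}(t,d)$. Also, $\varepsilon_k\ge t^{-1/2}$. Thus $J=\mathrm{poly}(t,d)$ suffices.

Each call to $\mathrm{Thin}$ runs $m+1$ walks of at most $2md^2$ steps. Given explicit constraints, a step needs one null-space computation and one ratio test. The final action is drawn using the constructive form of Carathéodory's theorem. ∎

## D. Guarantees for Adversarial Data

We prove Theorem 4. Put $\ell_t=\mathbf 1-r_t$. All actions have size $m$, so regret is unchanged when expressed in these losses. Let $\eta=\sqrt{\ln N/(VT)}$ and define

$$X_t(\pi)=\eta\langle\pi(x_t),\ell_t\circ g_t\rangle,\qquad W_t=\sum_\pi\exp\Big(-\sum_{t'<t}X_{t'}(\pi)\Big).$$

The learner sets $q_t(\pi)=\exp(-\sum_{t'<t}X_{t'}(\pi))/W_t$ and draws $(a_t,g_t)\sim\mathrm{Thin}(p_t,\eta)$, where $p_t=q_t(x_t)$.

Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $r_t$. For $X\ge0$, we have $e^{-X}\le e^X-2X$. By (1) and the definition of $\beta$,

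$$\mathbb E_te^{-X_t(\pi)}\le1-\eta\langle\pi(x_t),\ell_t\rangle+2\eta\langle\pi(x_t),\beta(p_t)\rangle.$$

Averaging over $q_t$ and using (2) gives $\mathbb E_t[W_{t+1}/W_t]\le1-\eta\langle p_t,\ell_t\rangle+2\eta^2V$. Since $\ln x\le x-1$ and $\mathbb E_ta_t=p_t$,

$$\mathbb E\ln W_{T+1}\le\ln N-\eta\,\mathbb E\sum_t\langle a_t,\ell_t\rangle+2\eta^2VT.$$

By (1), $\exp\big(\sum_{t'\le t}(X_{t'}(\pi)-\eta\langle\pi(x_{t'}),\ell_{t'}\rangle)\big)$ is a supermartingale for each $\pi$. As in (8), the expected maximum of its final exponent over $\pi$ is at most $\ln N$. Since $\ln W_{T+1}\ge-\sum_tX_t(\pi)$ for every $\pi$,

$$\mathbb E\ln W_{T+1}\ge-\eta\,\mathbb E\min_\pi\sum_t\langle\pi(x_t),\ell_t\rangle-\ln N.$$

The two bounds give $\mathbb E\,\mathrm{Reg}_T\le2(\ln N)/\eta+2\eta VT=4\sqrt{VT\ln N}$. ∎

## E. Derivation of the Lower Bound

We prove Theorem 5 by treating its two terms separately and taking the policy class that gives the larger bound.

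### E.1. The $m^2$ Term

Take disjoint actions $a^+$ and $a^-$. Contexts are uniform on $h=\lfloor\log_2N\rfloor\le T$ points, and the policies are all maps from these points to $\{a^+,a^-\}$. In each round, draw an independent uniform sign $Y_t$. Sub-actions in $a^\pm$ have reward $(1\pm Y_t)/2$, and all others have reward $1/2$.

Every learner earns $mT/2$ in expectation. The best policy earns $mT/2+\frac m2\sum_x|\Sigma_x|$, where $\Sigma_x=\sum_{t:x_t=x}Y_t$. Put $u=T/h\ge1$. Then $\mathbb E\Sigma_x^2=u$ and $\mathbb E\Sigma_x^4\le u+3u^2\le4u^2$, so Hölder's inequality gives $\mathbb E|\Sigma_x|\ge\sqrt u/2$. The expected regret is at least $m\sqrt{hT}/4$.

This also proves the theorem when $D<128$.

### E.2. The $mD$ Term

Assume $D\ge128$. Put $B=\lfloor D/2\rfloor$ and $n=\lfloor N/B\rfloor$, so that $n\ge\max\{256,B,\sqrt N\}$. Set

$$\epsilon^2=\frac{B\ln n}{64\,mT}.$$

The assumption on $T$ ensures that $\epsilon\le1/(8m)$.

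**Construction.** Take pairwise disjoint actions $a_b^+,a_b^-$ for $b\in[B]$. Let $G_b=a_b^+\cup a_b^-$, and let $\sigma_i=\pm1$ for $i\in a_b^\pm$. A context is a uniformly random array $x\in\{\pm1\}^{B\times n}$. Policy $(b,j)$ plays $a_b^+$ or $a_b^-$ according to the sign $x^{b,j}$.

Rewards are $(\mathbf 1+Y)/2$ for a vector $Y\in\{\pm1\}^d$. Under $\mathbb P_0$, the vector $Y$ is uniform and independent of $x$. Under $\mathbb P_{b,j}$, its conditional density with respect to the uniform distribution is

$$1+\epsilon\,x^{b,j}\sum_{i\in G_b}\sigma_iY_i>0.$$

Fix a learner. Choose a group $b$ from which it plays at most $mT/B$ sub-actions in expectation under $\mathbb P_0$. Let $k_t=|a_t\cap G_b|$. By Markov's inequality, the event

$$\mathcal E=\Big\{\sum_tk_t\le4mT/B\Big\}$$

has $\mathbb P_0(\mathcal E)\ge3/4$.

Under $\mathbb P_{b,j}$, policy $(b,j)$ has mean reward $m(1+\epsilon)/2$. The learner's conditional mean reward is at most $(m+\epsilon k_t)/2$. Since $B\ge64$,

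$$\mathbb E_{b,j}\mathrm{Reg}_T\ge\frac\epsilon2\cdot\frac{15}{16}\,mT\;\mathbb P_{b,j}(\mathcal E). \tag{11}$$

It remains to show that $\mathbb P_{b,j}(\mathcal E)\ge1/2$ for some $j$.

**Likelihood Ratios.** If $k_1+\dots+k_t\le4mT/B$, put $\tilde k_t=k_t$ and $A_t=\sum_{i\in a_t\cap G_b}\sigma_iY_{t,i}$. Otherwise put $\tilde k_t=A_t=0$. Define

$$W_{j,t}=\prod_{t'\le t}\big(1+\epsilon\,x_{t'}^{b,j}A_{t'}\big),\qquad L_t=\frac1n\sum_jW_{j,t},\qquad H_t=\frac1{n^2}\sum_jW_{j,t}^2.$$

On $\mathcal E$, the quantity $W_{j,T}$ is the likelihood ratio of the learner's observations under $\mathbb P_{b,j}$ and $\mathbb P_0$.

All remaining expectations are under $\mathbb P_0$. Given the past, $x_t$ and $a_t$, the variable $A_t$ has mean zero and variance $\tilde k_t$. The conditional mean of $H_t$ is therefore $(1+\epsilon^2\tilde k_t)H_{t-1}$, so $H_t/\prod_{t'\le t}(1+\epsilon^2\tilde k_{t'})$ is a martingale. The product is at most $\exp(4\epsilon^2mT/B)=n^{1/16}$, and $H_0=1/n$. Hence

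$$\mathbb EH_t\le n^{-15/16},\qquad\epsilon^2\sum_t\mathbb E[\tilde k_tH_{t-1}]=\mathbb EH_T-H_0\le n^{-15/16}. \tag{12}$$

The martingale $L_t$ has increments $\epsilon A_tZ_t$, where $Z_t=\frac1n\sum_jW_{j,t-1}x_t^{b,j}$. Given the past, $Z_t$ is a weighted sum of independent signs, so its fourth moment is at most $3H_{t-1}^2$. For any $u>0$, the AM–GM inequality and $\tilde k_t\le m$ give

$$\tilde k_tZ_t^2\le u\,\tilde k_tH_{t-1}+\frac{mZ_t^4}{4uH_{t-1}}.$$

Take $u=\sqrt{3\epsilon^2mT}/2$. By (12), $B\le n$ and $n\ge256$,

$$\mathbb E(L_T-1)^2=\epsilon^2\sum_t\mathbb E[\tilde k_tZ_t^2]\le\sqrt{3\epsilon^2mT}\;n^{-15/16}\le\frac{\sqrt{\ln n}}{4\,n^{7/16}}\le\frac1{16}.$$

Consequently,

$$\frac1n\sum_j\mathbb P_{b,j}(\mathcal E)=\mathbb E[L_T\mathbb 1_{\mathcal E}]\ge\frac34-\mathbb E|L_T-1|\ge\frac12.$$

By (11), some $\mathbb P_{b,j}$ forces expected regret at least $\epsilon mT/5=\sqrt{mBT\ln n}/40$. Since $B\ge D/3$ and $\ln n\ge\frac12\ln N$, this is at least $\sqrt{mDT\ln N}/100$. ∎
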